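\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\perr}{p_{\mathrm{err}}}
\newcommand{\pG}{p_{\mathrm{G}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Sharp lower bounds on the error probability of two-channel discrimination\\ by the Helstrom angle}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how well $n$ adaptive queries can distinguish two finite-dimensional quantum channels, given how well one query can.
For every $n$ and every prior $(p_0,p_1)$, we determine the smallest $n$-query error probability compatible with a given single-query error probability at the prior proportional to $(p_0^{1/n},p_1^{1/n})$.
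A pair of unitary channels always attains it.
In particular, channels at diamond distance $\delta$ produce states at trace distance at most $\sin(n\arcsin\delta)$ whenever $n\arcsin\delta\le\pi/2$.
The result replaces the Bures angle in a bound of Ito and Mori by a quantity that is never larger, which we call the Helstrom angle.
We then constrain the single-query errors at all priors, symmetrically in the two channels.
We determine the largest $n$-query bias at equal priors within a factor of five and, under a threshold condition, the exact limiting error at every prior.
For example, $n$ queries that each satisfy Gaussian differential privacy with parameter $\sigma$ compose in the worst case to the parameter $\sigma\sqrt{2n\ln n}$, in the limit where this quantity is fixed.
The classical value is $\sigma\sqrt n$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In quantum channel discrimination, an algorithm queries an unknown channel and has to decide which of two known channels it is.
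The best error probability with one query is given by a diamond norm, which semidefinite programming (SDP) evaluates efficiently~\cite{watrous2013,watrous2018}.
With several queries, adaptivity can help~\cite{harrow2010}, and no comparable formula is available.
One therefore wants to convert single-query quantities into bounds for $n$ queries.

The basic tool is the hybrid argument~\cite{bbbv,akn}.
If the channels have diamond distance $\delta$, the final states have trace distance at most $n\delta$.
For unitary channels the exact value is $\sin(n\arcsin\delta)$, until it reaches one~\cite{acin,kawachi}.
Ito and Mori~\cite{itomori} developed the hybrid argument in two directions.
First, they extended the unitary formula to a bound for all channels by using the Bures angle (see also~\cite{yuanfung}).
For noisy channels, however, this angle can be as large as $\sqrt{2\delta}$.
Second, they inserted weights into the triangle inequality for the trace norm.
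This gave better bounds in their noisy example, but no closed formula.
They asked for other measures that give tighter bounds and remain efficiently computable.

There are also bounds based on channel simulation~\cite{pirandola} and on optimized Stinespring representations~\cite{hmnw,sieniawski}.
They use more information about the channels than single-query error probabilities, and can be much stronger for a particular pair.
Our subject is what those probabilities alone imply.

For classical channels, this is the composition problem of differential privacy.
It was solved by Kairouz, Oh, and Viswanath~\cite{kov} and by Dong, Roth, and Su~\cite{drs}.
The quantum composition theorems of~\cite{hirche,alabi} concern product states.
Nuradha, Bhalerao, Hirche, Wilde, and Xu~\cite{nuradha} recently showed that product states obey the sharp classical form of basic composition.
This rule fails for channels, because rotations accumulate coherently.
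The question is then whether a noisy pair of channels can accumulate distinguishability even faster than a unitary pair with the same single-query error.

We show that it cannot, when the priors are matched as follows.
The single-query error at prior ratio $e^{2h}$ defines an angle $\theta_h$, which we call the Helstrom angle.
We prove that the angle after $n$ queries, at prior ratio $e^{2nh}$, is at most $n\theta_h$.
Thus the first bound of Ito and Mori holds with the Helstrom angle in place of the Bures angle, and no better bound in terms of $\theta_h$ exists.
At equal priors, the arcsine of the diamond distance is subadditive under composition.
We know of no earlier improvement on $n\delta$ in terms of $\delta$ alone.

The Helstrom angle violates the triangle inequality, so the usual hybrid argument does not apply to it.
We instead prove an inequality that compares any two channels with two complex numbers.
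The weighted bound of Ito and Mori also follows from this inequality.

We next suppose that $\theta_{\pm h}\le\Gamma(h)$ for all $h\ge0$, where the function $\Gamma$ is arbitrary.
The largest possible bias at equal priors is then within a factor of five of
\[
\min\Bigl\{1,\ \inf_{h\ge0}\bigl(\sqrt n\,h+n\Gamma(h)\bigr)\Bigr\}.
\]
If $n\Gamma(h)$ drops sharply from large to small values on the scale $h\sim n^{-1/2}$, we obtain the exact limit of the error for every prior.
This limit shows that Gaussian differential privacy loses a factor $\sqrt{2\ln n}$ under quantum queries.

Section~\ref{sec:angle} defines the Helstrom angle, and Section~\ref{sec:prelim} fixes the query model.
Section~\ref{sec:result} states four theorems, which are applied in Section~\ref{sec:application} and proved in Section~\ref{sec:proof}.
Section~\ref{sec:sdp} discusses computation, and Section~\ref{sec:concl} lists what remains open.

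\section{The diamond norm and the Helstrom angle}\label{sec:angle}

All quantum systems are finite-dimensional, and we omit identity maps on auxiliary systems.
The diamond norm of a Hermitian-preserving map $\Lambda$ is the least number satisfying
$\|\Lambda(X)\|_1\le\|\Lambda\|_\diamond\|X\|_1$
for all operators $X$ on the input and an auxiliary system.
It is attained at a pure state, is submultiplicative, and equals one for a channel~\cite{watrous2018}.
The diamond distance of two channels is $\frac12\|\Oc^0-\Oc^1\|_\diamond$.

We use the following form of the Fuchs--van de Graaf inequality, where $F(\rho^0,\rho^1)=\|\sqrt{\rho^0}\sqrt{\rho^1}\|_1$.

\begin{proposition}[{\cite[Lemma 1]{itomori}}]\label{prop:fvg}
For states $\rho^0,\rho^1$ and $a,b\ge0$,
\[
\|a\rho^0-b\rho^1\|_1\le\sqrt{(a+b)^2-4abF(\rho^0,\rho^1)^2},
\]
with equality for pure states.
\end{proposition}

For real $h$, the number $\frac12\|e^{-h}\Oc^0-e^h\Oc^1\|_\diamond$ lies between $|\sinh h|$ and $\cosh h$.
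This allows the following definition.

\begin{definition}[Helstrom angle]
The Helstrom angle $\theta_h=\theta_h(\Oc^0,\Oc^1)\in[0,\pi/2]$ is defined by
\begin{equation}\label{eq:def}
\frac12\bigl\|e^{-h}\Oc^0-e^h\Oc^1\bigr\|_\diamond
=|\sinh(h+i\theta_h)|
=\sqrt{\sinh^2h+\sin^2\theta_h}.
\end{equation}
For two states or two probability distributions, we use the trace norm or the $L^1$ norm instead.
\end{definition}

If $(q_0,q_1)$ is the prior with $q_1/q_0=e^{2h}$, then \eqref{eq:def} reads
\begin{equation}\label{eq:prior}
\|q_0\Oc^0-q_1\Oc^1\|_\diamond=\sqrt{1-4q_0q_1\cos^2\theta_h}.
\end{equation}
So $\theta_h$ is the angle between two pure states that are exactly as hard to distinguish as the channels, at this prior.
Exchanging the channels changes the sign of $h$.
Applying a common channel to two states does not increase $\theta_h$.

Let $\tau_{\mathcal A}$ be the largest Bures angle $\arccos F$ between the outputs of the two channels on a common input.
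Proposition~\ref{prop:fvg} gives
\begin{equation}\label{eq:bures}
\theta_h\le\tau_{\mathcal A}\qquad\text{for all }h,
\end{equation}
with equality for unitary channels.
The gap can be large.
The distributions $(\delta,1-\delta,0)$ and $(0,1-\delta,\delta)$ have $\theta_0=\arcsin\delta$ and $\tau_{\mathcal A}=\arccos(1-\delta)\ge\sqrt{2\delta}$.

The angle $\theta_0$ is not a metric.
Two orthogonal states are at angle $\pi/2$, whereas each is at angle $\pi/6$ from their uniform mixture.

Finally, let $\eps\ge0$, and let $\delta$ be the maximum of $\Tr[M(\Oc^0-e^\eps\Oc^1)(\rho)]$ over states $\rho$ and operators $0\le M\le I$.
Since $\|X\|_1=2\Tr X_+-\Tr X$ for Hermitian $X$, the left side of \eqref{eq:def} at $h=\eps/2$ equals $\sinh h+e^{-h}\delta$.
Hence
\begin{equation}\label{eq:hockey}
\theta_{\eps/2}=\vartheta(\eps,\delta):=\arcsin\sqrt{(1-e^{-\eps})\delta+e^{-\eps}\delta^2}.
\end{equation}
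The function $\vartheta(\eps,\cdot)$ is an increasing bijection from $[0,1]$ onto $[0,\pi/2]$.

\section{Quantum channel discrimination problems}\label{sec:prelim}

The oracle is one of two channels $\Oc^0,\Oc^1$ from $A$ to $B$, chosen with probabilities $p_0,p_1>0$.
We use the model of~\cite{itomori}, with a working system $R$ of any finite dimension.

\begin{definition}[Adaptive algorithm]
An algorithm with $n$ queries consists of a state $\rho_0$ on $BR$, channels $\Phi^1,\dots,\Phi^n$ from $BR$ to $AR$, and a final binary measurement.
With oracle $\Oc^\xi$, its state after $t$ queries is
\[
\rho^\xi_t:=\Oc^\xi\circ\Phi^t\circ\dots\circ\Oc^\xi\circ\Phi^1(\rho_0).
\]
We write $\perr(n)$ for the infimum of the error probability over these algorithms.
\end{definition}

By the Holevo--Helstrom theorem~\cite{watrous2018},
\begin{equation}\label{eq:helstrom}
\perr(n)=\frac12\Bigl(1-\sup\|p_0\rho_n^0-p_1\rho_n^1\|_1\Bigr).
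\end{equation}
At equal priors we call $1-2\perr(n)$ the bias.
It is the supremum of the trace distance $\frac12\|\rho^0_n-\rho^1_n\|_1$.

\begin{definition}[Profile]
A profile is any function $\Gamma\colon[0,\infty)\to[0,\pi/2]$.
A pair of channels obeys $\Gamma$ if $\theta_h\le\Gamma(h)$ and $\theta_{-h}\le\Gamma(h)$ for every $h\ge0$.
For a given prior, $p_n^*(\Gamma)$ is the infimum of $\perr(n)$ over all pairs, of all dimensions, that obey $\Gamma$.
\end{definition}

A profile is thus a symmetric list of lower bounds on single-query errors.
The number $p_n^*(\Gamma)$ is the best lower bound on the $n$-query error that follows from this list.

\section{Main results}\label{sec:result}

Our first theorem gives the exact worst case for one Helstrom angle.

\begin{theorem}\label{thm:main}
For any two channels, any real $h$, and any algorithm with $n$ queries,
\begin{equation}\label{eq:chain}
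\theta_{nh}(\rho_n^0,\rho_n^1)\le n\,\theta_h(\Oc^0,\Oc^1).
\end{equation}
Consequently, if $h=\frac1{2n}\ln(p_1/p_0)$ and $n\theta_h\le\pi/2$, then
\begin{equation}\label{eq:main}
\perr(n)\ge\frac12\Bigl(1-\sqrt{1-4p_0p_1\cos^2(n\theta_h)}\Bigr).
\end{equation}
For every $n$, every prior, and every value of $\theta_h$, some pair of qubit unitary channels has this value and attains \eqref{eq:main} if $n\theta_h\le\pi/2$.
If $n\theta_h>\pi/2$, that pair has $\perr(n)=0$.
\end{theorem}

By \eqref{eq:bures}, this implies the lower bound of~\cite[Theorem 1]{itomori} for an unrestricted working system.
Theorem~\ref{thm:main} rests on the following comparison with the complex plane.

\begin{theorem}\label{thm:plane}
Let $\Lambda^0,\Lambda^1$ be Hermitian-preserving maps from $A$ to $B$.
Let $x_0,x_1\in\mathbb C$ satisfy
\[
\|\Lambda^0\|_\diamond\le|x_0|,\qquad
\|\Lambda^1\|_\diamond\le|x_1|,\qquad
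\|\Lambda^0-\Lambda^1\|_\diamond\le|x_0-x_1|.
\]
For all positive semidefinite operators $\rho^0,\rho^1$ on $AR$ and all $y\in\mathbb C$,
\begin{equation}\label{eq:plane}
\|\Lambda^0(\rho^0)-\Lambda^1(\rho^1)\|_1
\le|x_0-y|\Tr\rho^0+|x_1-y|\Tr\rho^1+|y|\,\|\rho^0-\rho^1\|_1.
\end{equation}
\end{theorem}

The choices $y=0,x_0,x_1$ follow from the triangle inequality alone.
Theorem~\ref{thm:main} uses points inside the triangle with these vertices.

The third theorem determines, up to a constant, what an entire profile implies about the bias.

\begin{theorem}\label{thm:profile}
Let $p_0=p_1=1/2$.
For a profile $\Gamma$ and $n\ge1$, put
\[
K_n(\Gamma):=\min\Bigl\{1,\ \inf_{h\ge0}\bigl(\sqrt n\,h+n\Gamma(h)\bigr)\Bigr\}.
\]
Then
\[
\frac15K_n(\Gamma)\le1-2p_n^*(\Gamma)\le5K_n(\Gamma).
\]
\end{theorem}

The last theorem gives an exact limit.
For a fixed prior, let $\pG(x)$ be the minimum error probability of distinguishing the normal distributions $N(0,1)$ and $N(x,1)$ from one sample.

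\begin{theorem}\label{thm:limit}
Let $\mu>0$, and let $(\Gamma_n)$ be a sequence of profiles such that, as $n\to\infty$,
\begin{align}
n\,\Gamma_n\bigl(x/(2\sqrt n)\bigr)&\to0&&\text{for every }x>\mu,\label{eq:above}\\
n\inf_{0\le h\le x/(2\sqrt n)}\Gamma_n(h)&\to\infty&&\text{for every }0<x<\mu.\label{eq:below}
\end{align}
Then $p_n^*(\Gamma_n)\to\pG(\mu)$ for every fixed prior.
\end{theorem}

\section{Applications}\label{sec:application}

\subsection{Application of Theorem~\ref{thm:plane}: Accumulation of gate errors}

At equal priors, the channels may change from one step to the next.
The following corollary is proved together with Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:arcsin}
For $\xi\in\{0,1\}$, let $\Cc^\xi=\Oc^\xi_n\circ\dots\circ\Oc^\xi_1$ be a composition of channels.
Let $\delta_t$ be the diamond distance of $\Oc_t^0$ and $\Oc_t^1$.
Then
\[
\arcsin\Bigl(\frac12\|\Cc^0-\Cc^1\|_\diamond\Bigr)\le\sum_{t=1}^n\arcsin\delta_t.
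\]
\end{corollary}

If the sum is at most $\pi/2$, equality holds when each $\Oc^0_t$ is the identity and the $\Oc^1_t$ rotate a qubit about one axis in one direction.
Coherent over-rotations are therefore exactly the worst gate errors of given diamond distances.

There is also a version in continuous time.
Let $\mathcal L^0,\mathcal L^1$ be Lindblad generators, and put $\omega=\|\mathcal L^0-\mathcal L^1\|_\diamond$.
Duhamel's formula gives $\|e^{s\mathcal L^0}-e^{s\mathcal L^1}\|_\diamond\le s\omega$.
Suppose that the system evolves for a total time $T$ with $\omega T\le\pi$, interrupted by finitely many control channels.
Cut the evolution into short intervals, apply Corollary~\ref{cor:arcsin}, and let their length tend to zero.
The final trace distance is at most $\sin(\omega T/2)$.
Perfect discrimination thus takes time at least $\pi/\omega$, and a precessing qubit attains this time.

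\subsection{Application of Theorems~\ref{thm:main} and~\ref{thm:profile}: Composition of privacy guarantees}

Call two channels $(\eps,\delta)$-close if, for each single-query test, either acceptance probability is at most $e^\eps$ times the other plus $\delta$.
This is the differential privacy condition for a mechanism that answers quantum queries, with the two channels corresponding to neighboring databases.
By \eqref{eq:hockey}, it means $\theta_{\pm\eps/2}\le\vartheta(\eps,\delta)$.
Applying Theorem~\ref{thm:main} at $h=\pm\eps/2$ gives the following.

\begin{corollary}\label{cor:dp}
After $n$ adaptive queries to $(\eps,\delta)$-close channels, the final states are $(n\eps,\delta_n)$-close, where
\[
\vartheta(n\eps,\delta_n)=\min\{n\,\vartheta(\eps,\delta),\ \pi/2\}.
\]
For all $n$, $\eps\ge0$, and $\delta\in[0,1]$, no smaller value of $\delta_n$ is valid for all pairs of channels.
\end{corollary}

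For classical channels~\cite{kov} and for product states~\cite{nuradha}, the optimal value is $1-(1-\delta)^n\le n\delta$.
For quantum channels, with $n$ and $\eps>0$ fixed and $\delta\to0$, it is
\[
\delta_n\sim n^2\delta\,\frac{1-e^{-\eps}}{1-e^{-n\eps}}.
\]

We can also apply Theorem~\ref{thm:profile} to the profile that equals $\vartheta(\eps,\delta)$ at $\eps/2$ and $\pi/2$ elsewhere.
For $\eps\le1$, the largest bias of an $(\eps,\delta)$-close pair is, up to universal constants,
\[
\min\bigl\{1,\ \sqrt n\,\eps+n\sqrt{\eps\delta}+n\delta\bigr\}.
\]
The middle term is absent classically.
It dominates the other two when $\delta\ll\eps\ll n\delta$.

\subsection{Application of Theorem~\ref{thm:main}: Group discrimination}

In the group discrimination problem of~\cite{itomori}, the oracle $\Oc^\xi$ is drawn from a finite family, and each $\xi$ has a set of correct answers.
Suppose that every $\Oc^\xi$ is $(\eps,\delta)$-close to one channel $\Psi$.
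Apply Corollary~\ref{cor:dp} to the event that the answer is correct for $\xi$, and average over $\xi$.
Since a run with $\Psi$ needs no queries,
\[
1-\perr(n)\le e^{n\eps}\bigl(1-\perr(0)\bigr)+\delta_n.
\]

Closeness on average over $\xi$, as used in~\cite[Theorem 4]{itomori}, would not suffice.
In classical search among $N$ items, every input gives average trace distance $1/N$ from the oracle with no marked item.
Yet $n<N$ queries raise the success probability by $n/N$, which exceeds $\sin(n\arcsin(1/N))$ for $n\ge2$.

\subsection{Application of Theorem~\ref{thm:limit}: Gaussian differential privacy}

Let $\Gamma^{(\sigma)}(h)$ be the Helstrom angle of $N(0,1)$ and $N(\sigma,1)$, which is even in $h$.
A pair of channels obeys $\Gamma^{(\sigma)}$ exactly when its single-query error is at least $\pG(\sigma)$ at every prior.
This is Gaussian differential privacy with parameter $\sigma$.
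For classical channels it implies $\perr(n)\ge\pG(\sigma\sqrt n)$~\cite{drs}.

\begin{corollary}\label{cor:gauss}
Fix $\mu>0$ and a prior, and define $\sigma_n$ by $\sigma_n\sqrt{2n\ln n}=\mu$.
Then $p_n^*(\Gamma^{(\sigma_n)})\to\pG(\mu)$.
\end{corollary}

Appendix~\ref{apx:gauss} checks the hypotheses of Theorem~\ref{thm:limit}.
Since $\sigma_n\sqrt n\to0$, classical channels with this guarantee reveal asymptotically nothing, while quantum channels can give a constant bias.
The classical parameter is set by the variance of the log-likelihood ratio.
The quantum parameter is set by its tail: $\sigma\sqrt{2\ln n}$ is the typical maximum of $n$ independent copies of it.

\section{Proofs of the Theorems}\label{sec:proof}

\subsection{Idea of the proofs}

For any operator $L$,
\begin{equation}\label{eq:split}
\Lambda^0(\rho^0)-\Lambda^1(\rho^1)
=\Lambda^0(\rho^0-L)-\Lambda^1(\rho^1-L)+(\Lambda^0-\Lambda^1)(L).
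\end{equation}
The hybrid argument takes $L=\rho^0$.
Ito and Mori rescale the intermediate states, and explain the gain by a picture of a shortcut in the Euclidean plane.
We show that this picture can be taken literally.

Two unnormalized pure states lie in an isometric copy of the plane inside the positive operators.
In that plane, the best $L$ is a weighted Fermat point of the triangle $0,\rho^0,\rho^1$.
Two mixed states split into pure pairs without increasing the total trace distance.
Kirszbraun's theorem gives a bound for each pair that is linear in its side lengths, so these bounds can be added.

For Theorems~\ref{thm:profile} and~\ref{thm:limit}, we compare the channels with a biased coin.
One direction simulates each query by a coin flip.
The other constructs channels that hide each flip but reveal the sum of many flips.

\subsection{Proof of Theorem~\ref{thm:main}}

We assume Theorem~\ref{thm:plane}, which is proved independently in the next subsection.

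\begin{lemma}\label{lem:add}
Let $z=h+i\theta$ and $z'=h'+i\theta'$, with $\theta,\theta'>0$ and $\theta+\theta'\le\pi/2$.
Suppose that
\begin{equation}\label{eq:sector}
\left|\arg\frac{\sinh(z+z')}{\sinh z}\right|\le\theta'.
\end{equation}
If two channels satisfy $\theta_h(\Oc^0,\Oc^1)\le\theta$ and two states satisfy $\theta_{h'}(\rho^0,\rho^1)\le\theta'$, then
\[
\theta_{h+h'}\bigl(\Oc^0(\rho^0),\Oc^1(\rho^1)\bigr)\le\theta+\theta'.
\]
\end{lemma}

\begin{proof}
Put $s=z+z'$.
None of $\sinh z$, $\sinh z'$, and $\sinh s$ vanishes.
Apply Theorem~\ref{thm:plane} to the maps $e^{-h}\Oc^0,e^h\Oc^1$, the points $x_0=e^{-z}$, $x_1=e^z$, and the operators $e^{-h'}\rho^0,e^{h'}\rho^1$.
For every $y\in\mathbb C$,
\begin{equation}\label{eq:three}
\bigl\|e^{-h-h'}\Oc^0(\rho^0)-e^{h+h'}\Oc^1(\rho^1)\bigr\|_1
\le\bigl|e^{-z'}(y-e^{-z})\bigr|+\bigl|e^{z'}(e^z-y)\bigr|+|2y\sinh z'|.
\end{equation}
The three complex numbers on the right add up to $2\sinh s$.
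We choose $y$ so that they point in the same direction.

Because $0<\theta'<\pi/2$, the sector $|\arg w|\le\theta'$ is the convex cone generated by $e^{z'}$ and $e^{-z'}$.
By \eqref{eq:sector}, there are $c_0,c_1\ge0$ with
\[
\frac{\sinh z}{\sinh s}=c_0e^{z'}+c_1e^{-z'}.
\]
Divide by $\sinh z'$, and use the identities
\[
\frac{\sinh z}{\sinh s\,\sinh z'}=\coth z'-\coth s,\qquad
\frac{e^{\pm w}}{\sinh w}=\coth w\pm1.
\]
With $c:=1-c_0-c_1$, this gives
\begin{equation}\label{eq:coth}
\coth s=c\coth z'+c_1-c_0.
\end{equation}
For real $a,b$, the imaginary part of $\coth(a+ib)$ is $-\sin(2b)/(2|\sinh(a+ib)|^2)$.
It is negative at $z'$ and nonpositive at $s$.
So \eqref{eq:coth} implies $c\ge0$.

Take $y=c\sinh s/\sinh z'$.
By \eqref{eq:coth},
\begin{align*}
e^{-z'}(y-e^{-z})&=\bigl[c(\coth z'-1)-(\coth s-1)\bigr]\sinh s=2c_0\sinh s,\\
e^{z'}(e^z-y)&=\bigl[(\coth s+1)-c(\coth z'+1)\bigr]\sinh s=2c_1\sinh s,\\
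2y\sinh z'&=2c\sinh s.
\end{align*}
The right side of \eqref{eq:three} is therefore $2|\sinh s|$, as required.
\end{proof}

We now prove \eqref{eq:chain}.
It is trivial if $n\theta_h\ge\pi/2$.
Otherwise choose $\theta$ with $\theta_h<\theta\le\pi/(2n)$, and put $z=h+i\theta$.
We show by induction that
\[
\theta_{th}(\rho_t^0,\rho_t^1)\le t\theta\qquad(1\le t\le n).
\]
For $t=1$ this holds because both channels receive the same input.
Suppose that it holds for some $t<n$.
The channel $\Phi^{t+1}$ preserves the bound.
Every term of
\[
\frac{\sinh((t+1)z)}{\sinh z}=\sum_{k=0}^te^{(t-2k)z}
\]
lies in the convex sector $|\arg w|\le t\theta$.
Thus \eqref{eq:sector} holds with $z'=tz$, and Lemma~\ref{lem:add} completes the step.
Letting $\theta$ decrease to $\theta_h$ proves \eqref{eq:chain}.

If $p_1/p_0=e^{2nh}$, then \eqref{eq:main} follows from \eqref{eq:chain}, \eqref{eq:helstrom}, and the version of \eqref{eq:prior} for states.

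For sharpness, fix $\theta\in[0,\pi/2]$.
Let $\Oc^0$ be the identity on a qubit, and let $\Oc^1$ be conjugation by $\mathrm{diag}(e^{i\theta},e^{-i\theta})$.
The smallest overlap of their outputs on a pure input is $\cos\theta$, so $\theta_h=\theta$ for every $h$.
If $n\theta\le\pi/2$, applying the oracle $n$ times to $\ket+$ gives pure states with overlap $\cos n\theta$.
This attains \eqref{eq:main} by Proposition~\ref{prop:fvg}.
If $n\theta>\pi/2$, the pair can be distinguished perfectly with $n$ queries~\cite{acin,kawachi}.
This proves Theorem~\ref{thm:main}.

For Corollary~\ref{cor:arcsin}, fix a common input state.
Suppose that the states before a gate have trace distance $\sin\theta'$ and the two gates have diamond distance $\sin\theta$, with $\theta,\theta'\in[0,\pi/2]$.
It suffices to show that the arcsine of the new trace distance is at most $\theta+\theta'$.
This is trivial if $\theta+\theta'>\pi/2$, and follows from the triangle inequality if either angle is zero.
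Otherwise apply Lemma~\ref{lem:add} with $z=i\theta$ and $z'=i\theta'$.
The ratio in \eqref{eq:sector} is then a positive real number.

\subsection{Proof of Theorem~\ref{thm:plane}}

We use two classical results.

\begin{proposition}[Jordan's lemma~\cite{jordan}]
Let $P,Q$ be orthogonal projections on a finite-dimensional Hilbert space.
There are orthogonal projections $\Pi_j$, summing to the identity and commuting with $P$ and $Q$, such that each $P\Pi_j$ and each $Q\Pi_j$ has rank at most one.
\end{proposition}

\begin{proposition}[Kirszbraun's theorem~\cite{kirszbraun}]
A $1$-Lipschitz map from a subset of the Euclidean plane into the Euclidean plane extends to a $1$-Lipschitz map on the whole plane.
\end{proposition}

Reduction to qubits by Jordan's lemma is standard in the study of Bell inequalities~\cite{masanes}.
We use it for the following decomposition, which may be known.

\begin{lemma}\label{lem:roof}
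Any positive semidefinite $\rho^0,\rho^1$ can be written as finite sums $\rho^\xi=\sum_j\rho^\xi_j$ of positive semidefinite operators of rank at most one, such that
\[
\sum_j\|\rho_j^0-\rho_j^1\|_1=\|\rho^0-\rho^1\|_1.
\]
\end{lemma}

\begin{proof}
Let $D_+$ and $D_-$ be the positive and negative parts of $\rho^0-\rho^1$, and put
\[
T:=\rho^0+D_-=\rho^1+D_+,\qquad
V:=\begin{bmatrix}\sqrt{\rho^0}\\ \sqrt{D_-}\end{bmatrix},\qquad
V':=\begin{bmatrix}\sqrt{\rho^1}\\ \sqrt{D_+}\end{bmatrix}.
\]
Since $V^\dagger V=V'^\dagger V'=T$, we have $V'=WV$ for a unitary $W$.
Let $P$ project onto the upper block, and let $Q=W^\dagger PW$.
Then $V^\dagger PV=\rho^0$ and $V^\dagger QV=\rho^1$.

With $\Pi_j$ from Jordan's lemma, define
\[
\rho_j^0:=V^\dagger P\Pi_jV,\qquad
\rho_j^1:=V^\dagger Q\Pi_jV,\qquad
T_j:=V^\dagger\Pi_jV.
\]
The operators $\rho_j^\xi$ have the required ranks and sums.
Both $T_j-\rho_j^0$ and $T_j-\rho_j^1$ are positive semidefinite, so
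\[
\|\rho_j^0-\rho_j^1\|_1\le\Tr(T_j-\rho_j^0)+\Tr(T_j-\rho_j^1).
\]
The right sides add up to $\Tr D_-+\Tr D_+=\|\rho^0-\rho^1\|_1$.
The reverse inequality is the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:iso}
Let $\rho^0,\rho^1$ be positive semidefinite operators of rank at most one, in dimension at least two.
There is a map $E$ from $\mathbb C$ to positive semidefinite operators whose image contains $\rho^0$ and $\rho^1$, such that
\[
E(0)=0,\qquad \|E(w)-E(w')\|_1=|w-w'|.
\]
\end{lemma}

\begin{proof}
Write $\rho^\xi=\ket{u_\xi}\!\bra{u_\xi}$, with phases chosen so that $\braket{u_0|u_1}$ is real.
Both vectors are then real combinations of two orthonormal vectors $\ket0,\ket1$.
On their span, define
\[
E(w):=\frac12\begin{bmatrix}|w|+\operatorname{Re}w&\operatorname{Im}w\\ \operatorname{Im}w&|w|-\operatorname{Re}w\end{bmatrix},
\]
and extend it by zero.
For real $a,b$ and $\ket u=a\ket0+b\ket1$, we have $E((a+ib)^2)=\ket u\!\bra u$.
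So the image consists of positive semidefinite operators and contains $\rho^0,\rho^1$.

On the span, the eigenvalues of $E(w)-E(w')$ are $\frac12(|w|-|w'|\pm|w-w'|)$.
One is nonnegative and the other is nonpositive.
Hence the trace norm is $|w-w'|$.
\end{proof}

By Lemma~\ref{lem:roof}, it is enough to prove \eqref{eq:plane} for operators of rank at most one and then sum.
We may enlarge $R$ if necessary, so Lemma~\ref{lem:iso} lets us write $\rho^\xi=E(w_\xi)$.
In particular,
\begin{equation}\label{eq:lengths}
\Tr\rho^\xi=|w_\xi|,\qquad\|\rho^0-\rho^1\|_1=|w_0-w_1|.
\end{equation}
Taking $L=E(w)$ in \eqref{eq:split} gives, for every $w\in\mathbb C$,
\[
\|\Lambda^0(\rho^0)-\Lambda^1(\rho^1)\|_1\le f(w):=|x_0|\,|w_0-w|+|x_1|\,|w_1-w|+|x_0-x_1|\,|w|.
\]

Identify $\mathbb C$ with $\mathbb R^2$, and write $a\cdot w$ for the real inner product.
The convex function $f$ is coercive or identically zero, so it has a minimizer $w_*$.
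At $w_*$, its three terms have subgradients that add up to zero.
Denote them by $-a_0$, $a_1$, and $a_0-a_1$.
A subgradient $g$ of $w\mapsto r|w-v|$ at $w_*$ satisfies $|g|\le r$ and $g\cdot(w_*-v)=r|w_*-v|$.
Consequently
\[
|a_0|\le|x_0|,\qquad|a_1|\le|x_1|,\qquad|a_0-a_1|\le|x_0-x_1|,
\]
and
\[
f(w_*)=a_0\cdot w_0-a_1\cdot w_1.
\]

The assignment $0\mapsto0$, $x_0\mapsto a_0$, $x_1\mapsto a_1$ is therefore well defined and $1$-Lipschitz.
Extend it by Kirszbraun's theorem, and let $k$ be the image of $y$.
Then
\begin{align*}
f(w_*)&=(a_0-k)\cdot w_0-(a_1-k)\cdot w_1+k\cdot(w_0-w_1)\\
&\le|x_0-y|\,|w_0|+|x_1-y|\,|w_1|+|y|\,|w_0-w_1|.
\end{align*}
By \eqref{eq:lengths}, this is \eqref{eq:plane}.

\subsection{Proof of Theorem~\ref{thm:profile}}

For real $h$, let $P_h$ be the distribution on $\{+1,-1\}$ given by $P_h(b)=e^{bh}/(2\cosh h)$.

The first lemma adapts the reduction to randomized response in~\cite{kov}, whose counterpart in metrology is classical simulation~\cite{dkg}.
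We allow the simulating maps to be nonpositive and pay for their norms, as in quasiprobability methods~\cite{temme}.

\begin{lemma}\label{lem:coin}
Suppose that $h>0$ and $\theta_{\pm h}\le\theta\le\pi/2$.
Let $\Cc^\xi=\Oc^\xi\circ\Phi^m\circ\dots\circ\Oc^\xi\circ\Phi^1$, where the $\Phi^t$ are channels.
For every prior,
\[
\|p_0\Cc^0-p_1\Cc^1\|_\diamond\le
e^{m\theta^2/(2h^2)}\bigl\|p_0P_h^{\otimes m}-p_1P_{-h}^{\otimes m}\bigr\|_1.
\]
In particular, the diamond distance of $\Cc^0$ and $\Cc^1$ is at most $e^{m\theta^2/(2h^2)}\sqrt m\,h$.
\end{lemma}

\begin{proof}
Define
\[
\Gc^{+1}:=\frac{e^h\Oc^0-e^{-h}\Oc^1}{2\sinh h},\qquad
\Gc^{-1}:=\frac{e^h\Oc^1-e^{-h}\Oc^0}{2\sinh h}.
\]
Then $\Oc^0=\sum_bP_h(b)\Gc^b$ and $\Oc^1=\sum_bP_{-h}(b)\Gc^b$.
By \eqref{eq:def},
\begin{equation}\label{eq:gnorm}
\|\Gc^{\pm1}\|_\diamond\le\sqrt{1+\frac{\sin^2\theta}{\sinh^2h}}\le e^{\theta^2/(2h^2)}.
\end{equation}
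Expand all $m$ queries in $p_0\Cc^0-p_1\Cc^1$.
The composition indexed by $(b_1,\dots,b_m)$ has norm at most $e^{m\theta^2/(2h^2)}$, and its coefficient is $p_0\prod_tP_h(b_t)-p_1\prod_tP_{-h}(b_t)$.
This proves the first claim.

The fidelity of $P_h$ and $P_{-h}$ is $1/\cosh h$.
By Proposition~\ref{prop:fvg}, their $m$-fold products have trace distance at most
$\sqrt{1-(\cosh h)^{-2m}}\le\sqrt m\tanh h\le\sqrt m\,h$.
\end{proof}

The second lemma constructs the hard pairs.
On a qubit they are dephased rotations, a model familiar from frequency estimation~\cite{huelga}.

\begin{lemma}\label{lem:hidden}
Let $g>0$ and $0<\varphi\le\pi/2$, and let $H$ be Hermitian with operator norm at most one.
For $b=\pm1$, let $\Uc^b$ be conjugation by $e^{ib\varphi H/2}$.
If $g\varphi\le\Gamma(h)$ for all $0\le h<g$, then the pair
\begin{equation}\label{eq:pair}
\Oc^0=\sum_bP_g(b)\,\Uc^b,\qquad\Oc^1=\sum_bP_{-g}(b)\,\Uc^b
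\end{equation}
obeys $\Gamma$.
\end{lemma}

\begin{proof}
For real $h$ we have $e^{-h}\Oc^0-e^h\Oc^1=a_+\Uc^{+1}-a_-\Uc^{-1}$, where
\[
a_\pm=\frac{\sinh(g\mp h)}{\cosh g},\qquad
a_--a_+=2\sinh h,\qquad
a_+a_-=\frac{\sinh^2g-\sinh^2h}{\cosh^2g}.
\]
If $|h|\ge g$, the map is a scalar multiple of a channel and has norm $2|\sinh h|$.
Thus $\theta_h=0$.

If $|h|<g$, then $a_\pm>0$.
On a pure input $\ket\psi$, the two unitaries give outputs with overlap $|\braket{\psi|e^{i\varphi H}|\psi}|\ge\cos\varphi$.
By Proposition~\ref{prop:fvg}, the squared diamond norm is at most $4\sinh^2h+4a_+a_-\sin^2\varphi$.
Hence
\[
\sin\theta_h\le\tanh g\,\sin\varphi\le\sin(\varphi\tanh g),
\]
where the last step uses concavity of the sine.
It follows that $\theta_h\le g\varphi\le\Gamma(|h|)$.
\end{proof}

\emph{Upper bound on the bias.}
Take a pair obeying $\Gamma$, fix $h\ge0$, and put $\theta=\Gamma(h)$.
We show that the bias is at most $5(\sqrt n\,h+n\theta)$ in each of three cases.

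First suppose that $h\le\theta$.
For $h>0$, the identity $\Oc^0-\Oc^1=\tanh h\,(\Gc^{+1}-\Gc^{-1})$ and \eqref{eq:gnorm} bound the diamond distance by $\sqrt{h^2+\theta^2}\le\sqrt2\,\theta$.
For $h=0$, the distance is at most $\sin\theta$.
The hybrid argument bounds the bias by $\sqrt2\,n\theta$.

Next suppose that $h>\theta$ and $h\ge\sqrt n\,\theta$.
Lemma~\ref{lem:coin} with $m=n$ bounds the bias by $\sqrt{en}\,h$.

Finally suppose that $\theta<h<\sqrt n\,\theta$.
Put $m=\lfloor h^2/\theta^2\rfloor$, so that $1\le m<n$ and $m\ge h^2/(2\theta^2)$.
Divide the algorithm into at most $2n/m$ blocks, each with at most $m$ queries.
By Lemma~\ref{lem:coin}, the two versions of each block have diamond distance at most $\sqrt{em}\,h$.
The hybrid argument over blocks bounds the bias by
\[
\frac{2n}m\sqrt{em}\,h\le2\sqrt{2e}\,n\theta<5n\theta.
\]
The bias is also at most one, so it is at most $5K_n(\Gamma)$.

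\emph{Lower bound on the bias.}
Put $K=K_n(\Gamma)$, and assume $K>0$.
Choose $g=K/(2\sqrt n)$ and $\varphi=1/\sqrt n$, and let $H$ be the Pauli matrix $Z$.
For $0\le h<g$,
\[
\Gamma(h)\ge\frac{K-\sqrt n\,h}n\ge\frac K{2n}=g\varphi.
\]
So the pair \eqref{eq:pair} obeys $\Gamma$.

Apply the oracle $n$ times to $\ket+$.
The result is a mixture of the states $e^{i\varphi SZ/2}\ket+$, where $S$ is the sum of $n$ independent samples of $P_g$ or of $P_{-g}$.
Given $S$, the Pauli observable $Y$ has expectation $-\sin\varphi S$.
Exchanging the hypotheses negates $S$, so the bias is at least
\[
\mathbb E_{P_g}[\sin\varphi S]=\operatorname{Im}(\cos\varphi+i\tanh g\sin\varphi)^n.
\]
The modulus of this power is at least $(1-1/(2n))^n\ge1/2$.
Its argument is $n\alpha$, where $\alpha=\arctan(\tanh g\tan\varphi)$.
Using $g\le1/2$, $\varphi\le1$, and concavity of the arctangent, we get
\[
0.9\,g\varphi\le\varphi\tanh g\le\alpha\le g\tan\varphi\le1.6\,g\varphi.
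\]
Thus $0.45K\le n\alpha\le0.8$, and the bias is at least $\frac12\sin(0.45K)\ge K/5$.
This proves Theorem~\ref{thm:profile}.

\subsection{Proof of Theorem~\ref{thm:limit}}

Fix $x>0$, and put $g=x/(2\sqrt n)$.
Let $S$ be the sum of $n$ independent samples of $P_{\pm g}$.
By the central limit theorem for bounded triangular arrays, $S/\sqrt n$ converges in distribution to $N(\pm x/2,1)$.
The log-likelihood ratio is $2gS=xS/\sqrt n$.
An optimal test between the two coins therefore compares $S/\sqrt n$ with the fixed threshold $x^{-1}\ln(p_1/p_0)$, and its error tends to $\pG(x)$.

Suppose that $x>\mu$.
Apply Lemma~\ref{lem:coin} with $m=n$, $h=g$, and $\theta=\Gamma_n(g)$.
The prefactor is $\exp(2n^2\Gamma_n(g)^2/x^2)$, which tends to one by \eqref{eq:above}.
The estimate is uniform over pairs obeying $\Gamma_n$ and over algorithms.
Hence
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}p_n^*(\Gamma_n)\ge\pG(x).
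\end{equation}

Now suppose that $x<\mu$.
Put
\[
\varphi:=\min\Bigl\{1,\ \frac1g\inf_{0\le h\le g}\Gamma_n(h)\Bigr\},\qquad
H:=\sum_{k=0}^{n-1}\frac kn\ket k\!\bra k.
\]
Condition \eqref{eq:below} gives $\varphi\sqrt n\to\infty$.
For large $n$, Lemma~\ref{lem:hidden} shows that the pair \eqref{eq:pair} obeys $\Gamma_n$.

We read $S$ by phase estimation~\cite{cleve}.
Apply the oracle $n$ times to the uniform superposition.
Given $S$, the state is
\[
\frac1{\sqrt n}\sum_{k=0}^{n-1}e^{2\pi ik\nu/n}\ket k,\qquad\nu:=\frac{\varphi S}{4\pi}.
\]
Measure in the Fourier basis, and represent the outcome by an integer $J\in(-n/2,n/2]$.
Since $|\nu|\le n/(4\pi)$, every outcome $j$ satisfies $|j-\nu|/n\le2/3$.
We have $|\sin\pi u|\ge|u|$ for $|u|\le2/3$, so for $j\ne\nu$,
\[
\Pr[J=j\mid S]=\frac{\sin^2(\pi(j-\nu))}{n^2\sin^2(\pi(j-\nu)/n)}\le\frac1{(j-\nu)^2}.
\]
Thus $J-\nu$ is bounded in probability, uniformly in $n$ and $S$.
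Because $\varphi\sqrt n\to\infty$,
\[
\frac{4\pi J}{\varphi\sqrt n}-\frac S{\sqrt n}\to0
\]
in probability under both hypotheses.
Comparing $4\pi J/(\varphi\sqrt n)$ with the threshold above gives an error tending to $\pG(x)$.
Therefore
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}p_n^*(\Gamma_n)\le\pG(x).
\end{equation}
The function $\pG$ is continuous.
Letting $x$ tend to $\mu$ in \eqref{eq:liminf} and \eqref{eq:limsup} proves Theorem~\ref{thm:limit}.

\section{Evaluation by semidefinite programming}\label{sec:sdp}

The bound \eqref{eq:main} requires one diamond norm.
It is therefore given by one SDP~\cite{watrous2013}, whose size does not depend on $n$.

For a particular pair of channels, it can pay to vary the weights from query to query.
Choose positive numbers $a_t,b_t$ with $\prod_{t=1}^na_t=p_0$ and $\prod_{t=1}^nb_t=p_1$.
By the triangle inequality, there are complex numbers $x_{0,t},x_{1,t}$ with
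\[
|x_{0,t}|=a_t,\qquad|x_{1,t}|=b_t,\qquad|x_{0,t}-x_{1,t}|=\|a_t\Oc^0-b_t\Oc^1\|_\diamond.
\]
Set $d_0=0$ and
\[
d_t:=\min_{y\in\mathbb C}\Bigl(|x_{0,t}-y|\prod_{s<t}a_s+|x_{1,t}-y|\prod_{s<t}b_s+|y|\,d_{t-1}\Bigr).
\]
By Theorem~\ref{thm:plane} and induction,
\[
\Bigl\|\Bigl(\prod_{s\le t}a_s\Bigr)\rho_t^0-\Bigl(\prod_{s\le t}b_s\Bigr)\rho_t^1\Bigr\|_1\le d_t.
\]
Hence $\perr(n)\ge(1-d_n)/2$.
Each step needs one SDP and one convex minimization in the plane.

To compare with~\cite[Theorem 2]{itomori}, take its parameters $k$ and $\alpha_0,\alpha_1>0$.
Let $a_t/b_t=\alpha_1$ for $t\le n-k$, and let $b_t/a_t=\alpha_0$ afterwards.
Choosing $y=x_{1,t}$ at every step reproduces that bound, in its diamond-norm form.
Minimizing over $y$ gives a bound that is at least as strong.

\section{Concluding remarks}\label{sec:concl}

Ito and Mori pointed out that their Bures-angle bound contains the Chebyshev map $\cos\theta\mapsto\cos n\theta$.
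Theorem~\ref{thm:main} shows that the same map gives the exact worst-case relation between the error probabilities for one query and for $n$ queries, at matched priors.

Several cases remain open.
We have not determined the exact finite-$n$ worst case at unmatched priors, or under a general profile.
Theorem~\ref{thm:profile} concerns symmetric profiles and the bias, and does not determine very small error probabilities.
Finally, the proof of Theorem~\ref{thm:main} follows the state through the queries in order.
We do not know whether the same bound holds for strategies without a definite causal order, or whether the polynomial method can prove it.

\appendix

\section{Proof of Corollary~\ref{cor:gauss}}\label{apx:gauss}

Write $\sigma=\sigma_n=n^{-1/2+o(1)}$ and $2h=\eps=\sigma u$.
Under the first Gaussian hypothesis, the log-likelihood ratio is distributed as $L=\sigma G+\sigma^2/2$, where $G$ is standard normal.
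The parameter $\delta$ in \eqref{eq:hockey} is
\[
\delta=\mathbb E\bigl[(1-e^{\eps-L})_+\bigr].
\]
The event $G\ge u+1$ implies $L-\eps\ge\sigma$.
Also $(1-e^{-v})_+\le v_+$ for all $v$, and $\mathbb E[(G-v)_+]\le e^{-v^2/2}$ for $v\ge0$.
These facts give
\begin{align}
\delta&\ge(1-e^{-\sigma})\Pr[G\ge u+1]&&(u\ge0),\label{eq:dlow}\\
\delta&\le\sigma\,e^{-(u-\sigma/2)^2/2}&&(u\ge\sigma/2).\label{eq:dup}
\end{align}
The point $h=x/(2\sqrt n)$ corresponds to $u_n=(x/\mu)\sqrt{2\ln n}$.

Let $x>\mu$.
By \eqref{eq:hockey} and \eqref{eq:dup},
\[
\sin^2\Gamma^{(\sigma)}\bigl(x/(2\sqrt n)\bigr)\le\eps\delta+\delta^2\le n^{-1-x^2/\mu^2+o(1)}=o(n^{-2}).
\]
This proves \eqref{eq:above}.

Let $0<x<\mu$.
For $0\le u\le1$, \eqref{eq:hockey} and \eqref{eq:dlow} give
\[
\sin^2\Gamma^{(\sigma)}(h)\ge\delta^2\ge(1-e^{-\sigma})^2\Pr[G\ge2]^2=n^{-1+o(1)}.
\]
For $1\le u\le u_n$, they give
\[
\sin^2\Gamma^{(\sigma)}(h)\ge(1-e^{-\eps})\delta\ge(1-e^{-\sigma})^2\Pr[G\ge u_n+1]=n^{-1-x^2/\mu^2+o(1)}.
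\]
Both lower bounds are uniform in $u$, and both tend to infinity after multiplication by $n^2$.
This proves \eqref{eq:below}, so Theorem~\ref{thm:limit} applies.

\end{document}
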